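# Deletion-as-Control by Resampling the Tape

Claude

*Autonomous unpublished manuscript*

## Abstract

A data controller satisfies *deletion-as-control* if, after a user asks to be deleted, its memory can be explained by the other users' requests and a random-looking tape. Cohen, Smith, Swanberg and Vasudevan introduced this notion. Their main theorem derives it from *adaptive history independence* (AHI).

How much machinery does that theorem need? We prove it with one reduction and one use of post-processing. The proof needs no derandomization or auxiliary lemmas, and it loses nothing in the parameters. The same step proves their theorem on pan-private controllers, with no detour through deletion-as-confidentiality.

The proof also shows what the simulator has to know. For AHI with independent randomness, we obtain the theorem exactly as stated, with one simulator for all environments and data subjects. For AHI with identical randomness, our simulator either depends on those parties, as in the original proof, or reads the transcript. We show by counterexample that the statement is false without such a qualification. The same holds for pan-privacy.

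## 1 Introduction

Privacy laws let people demand that their data be erased. By the time Alice makes such a demand, other users may have seen her data and acted on it, so the system cannot behave as though she had never been there.

Cohen, Smith, Swanberg and Vasudevan [CSSV23] therefore ask for an explanation. Remove Alice's requests and replay everyone else's unchanged. A simulator must supply coins under which this replay leads to the controller's actual memory, and those coins must look nearly uniform. The central theorem of [CSSV23, Theorem 3.8] says that every adaptively history independent controller admits such an explanation.

Here is a short reason. History independence says that the real memory is distributed almost like the memory left by a replay. The memory left by a replay has a perfect explanation, namely the tape that the replay used. So the simulator treats the real memory as if it came from a replay, and samples that replay's tape.

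### 1.1 Touchstone Examples

Three examples adapted from [CSSV23] illustrate the hypotheses we consider.

**Masked accumulator.** The memory is a hidden random string XORed with all messages received. A replay on fresh coins leaves memory with the same distribution. This is AHI with *independent* randomness.

**Bulletin board.** The memory is a fixed function of the current posts and of a seed drawn at start-up. Answers may leak the seed, so the replay has to reuse it. This is AHI with *identical* randomness.

**Noisy usage counter.** Alice's contribution is never removed, but noise hides it in both the published counts and the memory. This is *pan-privacy*.

### 1.2 Contributions

**A direct proof for history independence.** The original proof first reduces to deterministic parties [CSSV23, Lemma 2.6]. It then writes the two executions as functions of one tape and of a pair of tapes (Claim 3.9), couples their inputs (Lemma A.1), and discards one tape of the pair. We condition the replay tape directly inside the AHI experiment. Both requirements of deletion-as-control can then be read off a single relation, equation (2) below. We also cover executions that may never end, which the original reduction passes over.

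**A direct proof for pan-privacy.** The proof of [CSSV23, Theorem 5.9] introduces a second deletion notion, derives control from it for a restricted class of data subjects, and then lifts the restriction. We replace these three stages by one reduction (Theorem 4.2).

**The order of quantifiers.** The definition in [CSSV23] asks for one simulator that serves every environment and data subject. The simulator in the proof of their Theorem 3.8 is defined in terms of those two parties. With independent randomness this dependence disappears. With identical randomness, and for pan-privacy, it cannot be removed (Theorems 3.4 and 4.3). In these two cases the printed statements are false, and we prove corrected ones with the same $(\epsilon,\delta)$. The counterexamples play no part in the positive proofs.

### 1.3 Prior Work

**Deletion-as-control.** The only earlier proofs we know of these theorems are in [CSSV23], and we owe much to them. The definitions, the adversary in our Step 1 and the "default simulator" are theirs. Our pan-privacy adversary adapts that of their Lemma 5.10. Conditional sampling followed by post-processing is also the idea inside their Coupling Lemma. Our simplification is to apply that idea to the replay tape itself, which makes the surrounding apparatus unnecessary.

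Attaching a variable through its conditional law is the standard transfer construction of probability theory [Kal02]. Step 3 uses the rectangle property of transcripts from communication complexity [KN97].

**History independence and deletion.** History independence originates in [Mic97, NT01]. Garg, Goldwasser and Vasudevan [GGV20] and Godin and Lamontagne [GL21] use it to meet their own definitions of deletion. Gupta et al. [GJN+21] study adaptively chosen deletions. The definition of Chourasia and Shah [CS23] lets the simulator depend on the adversary. A recent comparison of these notions appears in [CKNS26].

### 1.4 Paper Structure

Section 2 recalls the model. Section 3 proves the main theorem, and Section 4 treats pan-privacy. Appendix A contains the two counterexamples.

## 2 Deletion-as-control

### 2.1 $(\epsilon,\delta)$-indistinguishability

Write $X\approx X'$ if $\Pr[X\in F]\le e^\epsilon\Pr[X'\in F]+\delta$ for every event $F$, and likewise with $X$ and $X'$ exchanged.

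The one fact we need is *post-processing*: if $X\approx X'$ and $K$ is a randomized map, then $K(X)\approx K(X')$. To see this, put $h(x)=\Pr[K(x)\in F]$ and apply the hypothesis under the integral
$$\Pr[K(X)\in F]=\int_0^1\Pr[h(X)>u]\,du .$$

### 2.2 Parties and execution model

A controller $\mathsf C$, an environment $\mathsf E$ and a data subject $\mathsf Y$ are interactive machines. They have independent read-once random tapes, each drawn from the uniform distribution $\mathcal U$ on $\{0,1\}^{\mathbb N}$. One machine is active at a time, and every activation halts.

The *state* of a machine is the content of its work tape. A machine may use coins to form its initial state, as the XOR controller and the hash table in [CSSV23] do.

The subject has one channel to $\mathsf C$ and the environment has arbitrarily many. Each channel has its own identifier. The subject and the environment may also talk to each other. The execution ends once $\mathsf C$ has processed the subject's first $\mathsf{delete}$ message. We write:

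- $R$ for the controller's tape;
- $T$ for the transcript of all messages to and from the controller;
- $Q$ for the sequence of queries sent to the controller by $\mathsf E$;
- $S$ for the controller's final state.

If the execution never ends, then $T$ and $Q$ are empty and $S=\bot$. These three variables take countably many values, so all conditioning below is elementary.

For a fixed query sequence $q$ and tape $r$, let $\mathsf C(q;r)$ be the state reached by feeding $q$ to the controller. We call this a *replay* of $q$.

### 2.3 Defining Deletion-as-Control

A *simulator* is a computationally unbounded randomized map that takes $(Q,R,S)$ to a tape $R'$. As in [CSSV23, Definition 2.5 and Lemma A.2], it may fill the unread part of $R'$ with fresh bits. A *transcript simulator* also receives $T$.

**Definition 2.1.** A simulator *$(\epsilon,\delta)$-explains* the pair $(\mathsf E,\mathsf Y)$ if

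1. $R'\approx R$, and
2. with probability at least $1-\delta$, either $\mathsf C(Q;R')=S$ or $S=\bot$.

The controller satisfies *$(\epsilon,\delta)$-deletion-as-control* if one simulator $(\epsilon,\delta)$-explains every pair [CSSV23, Definition 2.3].

## 3 History Independence and Deletion-as-control

### 3.1 Adaptive History Independence

An *abstract data type* (ADT) has a logical state that is updated deterministically by operations. Each operation carries an identifier. Two sequences of operations are *equivalent* if they lead from the initial logical state to the same logical state.

**Definition 3.1.** An ADT *supports logical deletion* if, for every sequence $\sigma$ and identifier $id$, appending $\mathsf{delete}(id)$ to $\sigma$ is equivalent to removing all of $id$'s operations from $\sigma$.

An *implementation* $\mathsf{Impl}$ is a randomized machine that processes the operations and answers each one. Its controller $\mathsf C=\mathsf C_{\mathsf{Impl}}$ tags each incoming message with the channel's identifier, runs $\mathsf{Impl}$ on it, and returns the answer on that channel. The controller and the implementation have the same state.

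**Definition 3.2 (AHI).** An adversary adaptively sends a sequence $\sigma$ of operations to $\mathsf{Impl}$, which runs on a tape $R\sim\mathcal U$. The adversary then names a sequence $\sigma^*$ equivalent to $\sigma$. Its view $V$ consists of $\sigma$, $\sigma^*$ and the answers it received. The implementation is *$(\epsilon,\delta)$-AHI* if, for every adversary that always stops,
$$\bigl(V,\ \mathsf C(\sigma;R)\bigr)\approx\bigl(V,\ \mathsf C(\sigma^*;R^*)\bigr).$$
In the variant with *independent randomness*, $R^*$ is a fresh uniform tape. In the variant with *identical randomness*, $R^*=R$.

### 3.2 AHI and Deletion-as-Control

**Theorem 3.3.** *Let $\mathsf{Impl}$ be an $(\epsilon,\delta)$-AHI implementation of an ADT that supports logical deletion, and let $\mathsf C=\mathsf C_{\mathsf{Impl}}$.*

1. *In either variant, every pair $(\mathsf E,\mathsf Y)$ is $(\epsilon,\delta)$-explained by some simulator.*
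2. *With independent randomness, one simulator does this for all pairs. That is, $\mathsf C$ satisfies $(\epsilon,\delta)$-deletion-as-control.*
3. *With identical randomness, one transcript simulator does this for all pairs.*

Steps 1 and 2 below replace the original proof and its lemmas. The rest of the proof settles the quantifiers and non-termination.

**Proof.** Fix $\mathsf E$ and $\mathsf Y$, which may be randomized. Suppose for now that their execution always ends.

*Step 1: Replay.* Let the AHI adversary run $\mathsf E$ and $\mathsf Y$, pass their queries to $\mathsf{Impl}$, and finally name $\sigma^*=Q$. The sequence $\sigma$ ends with the subject's $\mathsf{delete}$, so logical deletion makes it equivalent to $Q$. Put $S^*=\mathsf C(Q;R^*)$. Then AHI gives
$$(Q,S)\approx(Q,S^*).\tag{1}$$

*Step 2: Resample.* Given queries $q$ and state $s$, the simulator draws a tape from the law of $R^*$ conditioned on $(Q,S^*)=(q,s)$. If that event has probability zero, any fixed rule will do.

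Appending the simulator's output to $(Q,S^*)$ reproduces the law of $(Q,S^*,R^*)$. So post-processing turns (1) into
$$(Q,S,R')\approx(Q,S^*,R^*).\tag{2}$$
The tape on the right is uniform, so $R'\approx R$. The set of triples $(q,s,r)$ with $s\notin\{\mathsf C(q;r),\bot\}$ has probability $0$ on the right, and hence at most $\delta$ on the left. This proves part 1.

*Step 3: Identify the simulator.* With independent randomness, $Q$ is independent of $R^*$. The conditional law in Step 2 is then that of a uniform tape $r$ subject to $\mathsf C(q;r)=s$. Let the simulator draw such a tape, or an unconstrained one if there is none. This rule does not mention $\mathsf E$ or $\mathsf Y$, which proves part 2.

With identical randomness, repeat Steps 1 and 2 with $T$ in place of $Q$ as the first coordinate. This is allowed because the view determines $T$, and $T$ determines $Q$. A transcript $t$ occurs exactly when two conditions hold:

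- given the answers in $t$, the coins of $\mathsf E$ and $\mathsf Y$ produce the queries in $t$;
- given the queries in $t$, the tape $R$ produces the answers in $t$.

The first condition is independent of $R=R^*$. The conditional law is therefore that of a uniform tape $r$ subject to the second condition and to $\mathsf C(q;r)=s$. Again the rule does not mention $\mathsf E$ or $\mathsf Y$, which proves part 3.

*Executions that may not end.* Put $S^*=\bot$ whenever $S=\bot$. Let the adversary give up after $n$ activations and name $\sigma^*=\sigma$. Its view shows whether it gave up, since otherwise $\sigma^*\ne\sigma$. Thus (1) holds when executions longer than $n$ are recorded as never ending. For every choice of coins, these truncated variables equal the true ones once $n$ is large. Letting $n\to\infty$ gives (1), with $Q$ or with $T$, and Step 2 applies unchanged.

On input $\bot$, Step 2 draws $R^*$ conditioned on non-termination. With independent randomness this is an unconstrained tape, which is what the rule in Step 3 returns. With identical randomness, returning $R$ itself gives the required law. ∎

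The transcript in part 3 cannot simply be dropped.

**Theorem 3.4.** *For $\epsilon=2\ln 127$, some ADT that supports logical deletion has an implementation that is $(\epsilon,0)$-AHI with identical randomness, but whose controller does not satisfy $(\epsilon,0)$-deletion-as-control.*

The proof is in Appendix A.1. Like the hash table that motivates this variant in [CSSV23], the example draws coins at initialization.

## 4 Differential Privacy and Deletion-as-control

### 4.1 Adaptive pan-privacy

An online algorithm $\mathcal M$ processes a stream of operations and produces output only on a special operation $\mathsf{tick}$. In the deletion experiment, only the environment may send ticks. The following adaptive form of pan-privacy [DNP+10] is from [CSSV23, Section 5.2].

**Definition 4.1.** An adversary adaptively sends operations to $\mathcal M$ and sees the outputs. It may read the state of $\mathcal M$ once. It may also mark one non-tick operation as the *challenge*, which reaches $\mathcal M$ in world $\mathtt{in}$ and is dropped in world $\mathtt{out}$. The algorithm is *$(\epsilon,\delta)$-adaptively pan-private* if every adversary's views (coins and messages) in the two worlds are $(\epsilon,\delta)$-indistinguishable.

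The controller $\mathsf C^{\mathsf{pp}}_{\mathcal M}$ of [CSSV23] runs $\mathcal M$ and a dictionary of identifiers, on separate random tapes and in separate memory.

- On $\mathsf{tick}$, it passes the tick to $\mathcal M$ and returns the output.
- On $\mathsf{delete}(id)$, it removes $id$ from the dictionary.
- On any other operation from $id$, it looks up $id$. If $id$ is absent, it inserts $id$ and passes the operation to $\mathcal M$.

Every non-tick receives an empty reply. The dictionary answers correctly and is history independent. We use only the weak form of this property: after any fixed sequence of operations, the law of the dictionary's state depends only on the set stored.

### 4.2 From pan-privacy to deletion-as-control

**Theorem 4.2.** *Let $\mathcal M$ be $(\epsilon,\delta)$-adaptively pan-private, and let $\mathsf C=\mathsf C^{\mathsf{pp}}_{\mathcal M}$. Every pair $(\mathsf E,\mathsf Y)$ is $(\epsilon,\delta)$-explained by some simulator. One transcript simulator does this for all pairs whose execution ends with probability $1$.*

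**Proof.** Let the adversary run $\mathsf E$, $\mathsf Y$ and the three rules above, keeping the set of identifiers itself. At most one of the subject's operations is passed to $\mathcal M$, and the adversary marks it as the challenge. When the subject deletes, the adversary reads the state of $\mathcal M$. It appends the state of a dictionary run, with fresh coins, on the dictionary operations induced by the environment's queries. It outputs those queries and the combined state.

In world $\mathtt{in}$, this output has the law of $(Q,S)$. Indeed, the real dictionary's tape affects neither the transcript nor the state of $\mathcal M$, and the two dictionaries end up storing the same set.

In world $\mathtt{out}$, let $Q^*$ be the environment's queries. Let $R^*$ consist of the tape of $\mathcal M$ and the fresh dictionary tape, so that $R^*$ is uniform. The rules treat each identifier separately, so $\mathcal M$ receives exactly what it would receive in a replay of $Q^*$. The output is therefore $(Q^*,S^*)$ with $S^*=\mathsf C(Q^*;R^*)$.

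Pan-privacy now gives $(Q,S)\approx(Q^*,S^*)$, where executions that do not end are handled by truncation as before. Step 2 of the previous proof applies word for word with $Q^*$ on the right. This proves the first claim.

For the second claim, let the adversary output the whole emulated transcript in place of the queries. As in Step 3, the conditional law is that of a uniform tape on which replaying $q$ gives the recorded answers to the environment and the state $s$. This does not depend on the pair. The rule on input $\bot$ is irrelevant, since that input has probability zero in the real execution. ∎

Here too a qualification is necessary, as we show in Appendix A.2.

**Theorem 4.3.** *There is a $(0,0)$-adaptively pan-private $\mathcal M$ for which $\mathsf C^{\mathsf{pp}}_{\mathcal M}$ does not satisfy $(0,0)$-deletion-as-control.*

## 5 Conclusion

Both routes to deletion-as-control show that the real queries and state resemble those of a replay. Resampling the replay's tape then gives the explanation.

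To sample that tape without knowing the other parties, the simulator may need to know what the controller told them. This suggests adding the transcript to the simulator's input in the definition. We leave open whether AHI with identical randomness yields a single simulator, without the transcript, at weaker parameters.

## A Limits of a Single Simulator

In each example, two pairs $(\mathsf E,\mathsf Y)$ can give the simulator the same input while requiring different outputs from it.

### A.1 Proof of Theorem 3.4

**The ADT.** The logical state is a set $L$ of identifiers, initially empty. The operation $\mathsf{lock}(id)$ adds $id$ to $L$, and $\mathsf{delete}(id)$ removes it. Two further operations, $\mathsf{probe}_0$ and $\mathsf{probe}_1$, leave $L$ unchanged. This ADT supports logical deletion.

**The implementation.** Put $\theta=1/128$ and $\lambda=(1-\theta)/\theta=127$, so that $e^\epsilon=\lambda^2$. Split the tape into fixed-length blocks. Block $0$ encodes bits $(B_{-1},B_0,W_0)$, and block $t\ge1$ encodes bits $(B_t,W_t,N_t)$. All these bits are independent, with
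$$\Pr[B_0=1]=1-\theta,\qquad \Pr[B_t=1]=\theta\ \ (t\ne0),\qquad \Pr[W_t=1]=\tfrac12,\qquad \Pr[N_t=1]=\tfrac14 .$$

The state holds $L$ as a sorted list and a pair of bits $(a,b)$. While $L$ is empty, it also holds a bit $w$. Initially $(a,b,w)=(B_{-1},B_0,W_0)$. A *step with mask $x$* reads the next block $t$ and sets $(a,b,w)\gets(b,\,B_t,\,W_t\oplus x)$.

Besides updating $L$, operations act as follows.

- If $L$ is empty, $\mathsf{probe}_x$ takes a step with mask $x$. It outputs $N_t\oplus w_{\rm old}$ if $B_{t-1}=1$, and $N_t\oplus w_{\rm new}$ if $B_{t-1}=0$.
- An operation that changes $L$ from empty to nonempty erases $w$.
- An operation that changes $L$ from nonempty to empty takes a step with mask $0$.

There are no other effects or outputs. After a sequence with $n$ steps, the state therefore consists of $L$, the pair $(B_{n-1},B_n)$ and, if $L$ is empty, the bit $W_n$ XORed with the last mask (taken as $0$ when $n=0$).

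**Claim A.1.** *The implementation is $(\epsilon,0)$-AHI with identical randomness.*

*Proof.* Fix a view of positive probability, and let $\sigma$ and $\sigma^*$ take $n$ and $n^*$ steps. The view constrains the tape only through the event $O$ that $\sigma$ produces the recorded outputs. We show that, given $O$, the probabilities of any state after $\sigma$ and after $\sigma^*$ differ by a factor of at most $\lambda^2$.

Given all the $B$'s and $W$'s, the outputs are independent, and each takes its recorded value with probability $1/4$ or $3/4$. For any $m$, the triple $(B_{m-1},B_m,W_m)$ affects only the outputs of steps $m$ and $m+1$. By Bayes' rule, conditioning on $O$ changes the probability of any event about this triple by a factor of at most $9$.

Before conditioning, the two probabilities of a state with pair $(a,b)$ are in the ratio
$$\frac{\Pr[(B_{n-1},B_n)=(a,b)]}{\Pr[(B_{n^*-1},B_{n^*})=(a,b)]}.$$
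This ratio is $\lambda^{\pm2}$ if $\{n,n^*\}=\{0,1\}$ and $a\ne b$. In every other case it lies in $[1/\lambda,\lambda]$, and we are done because $81\lambda\le\lambda^2$.

In the exceptional case, we check that conditioning leaves the ratio unchanged. This is clear if $\sigma$ produced no output. Otherwise $n=1$, $n^*=0$, and there is a single output $v$, which is uniform and independent of the $B$'s.

- The pair $(0,1)$ implies $B_0=0$ after $\sigma$, and $B_0=1$ after $\sigma^*$. In each case $v$ is a noisy copy of that run's bit $w$, so $w=v$ with probability $3/4$.
- The pair $(1,0)$ implies the opposite values of $B_0$. In each case $w$ is uniform and independent of $v$.

Thus, given $v$ and the pair, the bit $w$ (if it is stored) has the same law in both runs. The ratio remains $\lambda^{\pm2}$. ∎

**Claim A.2.** *No single simulator $(\epsilon,0)$-explains every pair $(\mathsf E,\mathsf Y)$.*

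*Proof.* For $x\in\{0,1\}$, define execution $x$ as follows. The subject sends $\mathsf{probe}_x$ and forwards the answer $v$ to the environment. The environment sends $\mathsf{lock}$ if and only if $v=x$. The subject then deletes. Suppose one simulator explains both executions, and use primes for the bits of its tape.

The real execution takes one step and the replay takes none. Since the states agree almost surely, $(B'_{-1},B'_0)=(B_0,B_1)$. When no lock is sent, also $W'_0=W_1\oplus x$.

Let $G$ be the event $(B_0,B_1)=(0,1)$, which has probability $\theta^2$. Since $R'\approx R$, for each bit $w$ we have
$$\Pr[G,\ W'_0=w]=\Pr[(B'_{-1},B'_0,W'_0)=(0,1,w)]\ \ge\ \lambda^{-2}\,\frac{(1-\theta)^2}{2}=\frac{\theta^2}{2}.$$
So $W'_0$ is uniform given $G$.

On $G$ we have $v=W_1\oplus x\oplus N_1$. The lock is therefore sent exactly on the event $H=\{W_1=N_1\}$, and $\Pr[H\mid G]=1/2$. On $G\setminus H$, we have $W'_0=x$ exactly when $(W_1,N_1)=(0,1)$, which has conditional probability $1/8$ given $G$. Hence, in execution $x$,
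$$\Pr[H,\ W'_0=x\mid G]=\tfrac12-\tfrac18=\tfrac38 .$$

On $G\cap H$ the lock has erased $w$, so the simulator's input $(Q,R,S)$ is the same in both executions. Adding the equations for $x=0$ and $x=1$ gives $\Pr[H\mid G]=3/4$, a contradiction. ∎

The two claims prove Theorem 3.4.

### A.2 Proof of Theorem 4.3

On a data operation $x\in\{0,1\}$, let $\mathcal M$ read and discard $x$ random bits. On the first tick, it reads a random bit $b$, outputs it and stores it. On the second tick, it erases $b$. It does nothing else. Discarding independent uniform bits does not change the joint law of the states and outputs, so $\mathcal M$ is $(0,0)$-adaptively pan-private.

Let $R_1,R_2,\dots$ be the tape of $\mathcal M$. In execution $x\in\{0,1\}$, the subject first sends the operation $x$. The environment ticks, sees $b=R_{x+1}$, and ticks again if and only if $b=x$. The subject then deletes. Suppose one simulator $(0,0)$-explains both executions.

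With probability $1/2$ there is a single tick, and then the stored bit forces $R'_1=1-x$. Since $R'_1$ must be uniform, the simulator must output $R'_1=x$ almost surely when there are two ticks.

Now consider the event $(R_1,R_2)=(0,1)$, which has probability $1/4$. On this event both executions have two ticks and give the simulator the same input. It would have to output both $R'_1=0$ and $R'_1=1$, a contradiction. ∎
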